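# Hard constraints in hierarchical clustering: nearly tight logarithmic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of fitting an ultrametric to given distances in the $\ell_1$ norm when every pair of points has a hard lower and upper bound. For instances with $M$ levels, van Zuylen, Hegde, Jain and Williamson gave an $(M+2)$-approximation algorithm. We give a deterministic polynomial-time $O(\log M\log\log M)$-approximation algorithm. We also show that if each bound may be violated by a factor $1+\varepsilon$, then for arbitrary rational inputs one can find an ultrametric of cost $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ times the constrained optimum. This guarantee depends neither on the number of points nor on the number of levels.

Up to the doubly logarithmic factors, neither result can be improved by rounding the standard LP relaxation: its gap is $\Omega(\log M)$ and $\Omega(\log\frac1\varepsilon)$ respectively, even when only upper bounds are present. When $M$ is polynomial in the number of points, the problem is at least as hard to approximate as multicut, up to a factor of 2. Under the Unique Games Conjecture it therefore has no constant-factor approximation, unlike the unconstrained problem.

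## 1 Introduction

A hierarchical clustering is often built from two kinds of information. The first is a table of measured dissimilarities, which is noisy and usually fits no hierarchy exactly. The second is prior knowledge that we are not willing to contradict. In a phylogeny, for example, the fossil record may show that two species diverged no earlier than one date and no later than another. We would like a hierarchy that agrees with all of the prior knowledge and is as close as possible to the measurements.

Formally, we are given a set $V$ of $n$ points. For each pair $e$ we are given a distance $D_e\ge0$ and bounds $0\le L_e\le U_e\le\infty$. An *ultrametric* is a nonnegative function $\lambda$ on pairs with $\lambda_{uv}\le\max\{\lambda_{uw},\lambda_{wv}\}$ for all $u,v,w$. For $t>0$, its *clusters at level $t$* are the classes of the relation $\lambda_{uv}<t$. It is *feasible* if $L_e\le\lambda_e\le U_e$ for all $e$, and its cost is $\sum_e|\lambda_e-D_e|$. We assume that a feasible ultrametric exists, and write $OPT$ for the least cost of one. If all data lie in $\{0,\dots,M\}$, this is *constrained $M$-level hierarchical clustering*. An upper bound is a must-link constraint at the levels above it, and a lower bound is a cannot-link constraint at the levels up to it.

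Ultrametrics between given bounds were studied by Farach, Kannan and Warnow [13]. The optimization problem above is due to van Zuylen, Hegde, Jain and Williamson [18], who obtained the factor $M+2$ by deterministic pivoting on an LP solution. To our knowledge this is still the best published guarantee in terms of $M$.

Two special cases have since become well understood. The case $M=1$ is constrained correlation clustering. For it, factors below 2 are ruled out under the Unique Games Conjecture [1, 4], and Cao and Xu [7] recently obtained the optimal ratio. Without constraints, Ailon and Charikar [2] gave the factors $M+2$ and $O(\log n\log\log n)$. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [11] then found a constant-factor algorithm for any number of levels, and An, Kao, Lee and Lee [3] improved the constant. It is natural to ask whether hard constraints can be added to these last algorithms at no loss, as they were added to the pivoting algorithms in [18].

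We show that they cannot, and we determine the loss against the LP up to a doubly logarithmic factor. Our first algorithm satisfies all constraints and replaces $M+2$ by $O(\log M\log\log M)$. It also handles the $\ell_p$ norms and bounded weights. Our lower bounds show that must-link constraints allow an instance to simulate arbitrary graphs, which makes a logarithm unavoidable for the LP.

The hard instances depend on constraints that are active in only a very thin range of levels, and our second algorithm shows that this is the only difficulty. It takes any ultrametric and repairs it so that all bounds hold within a factor $1+\varepsilon$, adding $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)\cdot OPT$ to the cost. Together with [11], this gives a constant-factor algorithm for every fixed $\varepsilon$. We do not close the doubly logarithmic gaps between our upper and lower bounds.

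| | previous | ours | gap of the LP (ours) |
|---|---|---|---|
| $M$ levels, exact constraints | $M+2$ [18] | $O(\log M\log\log M)$ | $\Omega(\log M)$ |
| any input, constraints within $1+\varepsilon$ | – | $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Omega(\log\frac1\varepsilon)$ |

Table 1: Guarantees for constrained ultrametric fitting in the $\ell_1$ norm. In the second row, the cost is compared with the optimum, or the LP value, for the exact constraints.

Both algorithms use one partitioning procedure, which works from the top level down by growing a ball around a pivot. Several of its ingredients are known. Region growing is as in Garg, Vazirani and Yannakakis [14]. The choice of the range of radii is due to Seymour [17]; it was used for ultrametrics in [2], and our form of it is close to that of Bringmann, Fischer, Haeupler and Latypov [6]. For a single level, Charikar, Guruswami and Wirth [8] observed that in a complete instance the pairs near a pivot pay for its ball. Jafarov, Kalhan, Makarychev and Makarychev [16] obtained a guarantee logarithmic in the ratio of the weights.

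With many levels, these ideas still leave a factor $\log n$, because a pair is charged every time its cluster shrinks. Our main new observation is that a pair needs to pay only after its cluster has come within a factor polynomial in $M$ of its final size. Pairs that survive longer than this form a sparse graph, and the triangle inequality passes their charges to the other pairs in the cluster.

All logarithms are to base 2. For $R\ge4$ we write $\kappa(R)=\lceil\log\log R\rceil\log R$.

## 2 Nested Partitions of Small Diameter

We are given pseudometrics $x^1\le x^2\le\dots\le x^m$ on $V$, with values in $[0,1]$. We want partitions $P_1,\dots,P_m$, each refining the one before, such that the clusters of $P_j$ have small diameter in $x^j$. If the pair $e$ is first separated by $P_j$, we pay a given price $p^j_e\ge0$.

We will compare the total price with two quantities. The first is the sum of the values $\Lambda_e=\max_j p^j_ex^j_e$. The second measures how fractional the pseudometrics are. Let
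$$\Phi_j=\sum_e\min\{x^j_e,\,1-x^j_e\}.$$
We assume that we are given $R\ge4$ and numbers $\beta_j>0$ such that $p_e^j\le R\beta_j$ for all $e$ and $j$. In our applications, $\beta_j$ is the width of a range of levels on which the LP pays at least $\beta_j\Phi_j$.

To compute $P_j$, we take each cluster of $P_{j-1}$ and repeatedly split off a ball around a pivot. We call each split a *step*. Within a step we drop the index $j$. We let $K$ be the part of the cluster that remains, $v$ the pivot, $d(u)=x_{uv}$, and $B(r)=\{u\in K:d(u)\le r\}$. Let $\delta=\frac1{20}$. A pair is *short* if $x_e\le\delta$, and *long* otherwise.

Given radii $a<a'$, let $E$ be the set of short pairs in $K$ that are separated by $B(r)$ for some $r\in[a,a')$. Define
$$f(r)=\sum_{\substack{e\in E\\ B(r)\text{ separates }e}}p_e,\qquad W(r)=\sum_{\substack{e\in E\\ e\cap B(r)\ne\emptyset}}p_ex_e,\qquad W=\sum_{e\in E}p_ex_e.$$
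The algorithm, Nested-Cut, is given in Figure 1.

```
Nested-Cut(V, x, p, R)
  P_0 ← {V};  h ← ⌈log log R⌉.
  For j = 1 to m
      For each K in P_{j-1}
          While K has diameter more than 1/2 in x^j
              S ← Ball(K, j).  Add S to P_j.  K ← K \ S.
          Add K to P_j.
  Return P_1, ..., P_m.

Ball(K, j)
  Pick a pivot v in K with |B(1/5)| ≤ |K|/2.
  If |B(1/2)| > (R+1)|B(δ)|, return B(0).          (light step)
  Let g(r) = min{ log(|K|/|B(r)|), log R }.         (regular step)
  Divide [1/10, 1/5] into h equal intervals, and pick one of
      them, [a, a'], with g(a) ≤ 2g(a').  Let G = g(a').
  Pick r in [a, a') with f(r) ≤ 50hG( W(r) + W/16^G ).
  Return B(r).
```

Figure 1: The partitioning procedure.

**THEOREM 2.1.** *Suppose that $R\ge4$ and $p^j_e\le R\beta_j$ for all $e,j$. Nested-Cut runs in polynomial time and returns nested partitions such that every cluster of $P_j$ has diameter at most $\frac12$ in $x^j$, and no pair with $x^j_e=0$ is separated by $P_j$. The total price is at most*
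$$410\,\kappa(R)\Big(\sum_e\Lambda_e+\sum_j\beta_j\Phi_j\Big).$$

*Proof.* We first check that the choices in Ball can be made. The set $K$ contains two points at distance more than $\frac12$. Their balls of radius $\frac15$ are disjoint, so one of them is a valid pivot. On $[\frac1{10},\frac15]$ the function $g$ is nonincreasing and takes values between $1$ and $\log R\le2^h$. Hence it drops by a factor of at most 2 on one of the $h$ intervals. Note that $1\le G\le\log R$.

If $W=0$, then $f$ is zero and any radius will do. Otherwise let $F(r)=16^{-G}W+\int_a^rf$. By the triangle inequality, $\int_a^rf\le W(r)\le W$. If no radius were valid, we would have $F'>50hG\,F$ almost everywhere on an interval of length $1/(10h)$. This would give $F(a')\ge e^{5G}16^{-G}W>2W$, which is impossible. Only the radius $a$ and the values $d(u)$ need to be tried, so the running time is polynomial.

Every set returned by Ball has diameter at most $\frac25$. A ball never separates two points at distance zero, and $x^j_e=0$ implies $x^i_e=0$ for all $i\le j$. This proves the two structural statements.

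We now bound the price. A pair that is long when it is separated has price at most $\Lambda_e/\delta=20\Lambda_e$. It remains to consider short pairs. For a step that splits $S$ off $K$, let $\phi$ be the sum of $\min\{x_e,1-x_e\}$ over the pairs $e\subseteq K$ that meet $S$. No pair is counted in two steps with the same index $j$, so the values $\phi$ of these steps sum to at most $\Phi_j$.

In a light step, all points of $S$ are at distance zero from $v$. Hence at most $|S|\,|B(\delta)|$ short pairs are separated, and their price is at most
$$R\beta\,|S|\,|B(\delta)|\le\beta\,|S|\,|B(\tfrac12)\setminus B(\delta)|\le20\beta\phi .$$

In a regular step, we *charge* some of the pairs in $E$, with a multiplier $\mu_e$:

- If $e\in E$ meets $S$, it is charged with $\mu_e=2G$.
- If $e\in E$ does not meet $S$ and $|S|\ge|K|/R$, it is charged with $\mu_e=|S|/|K|$.

In both cases $\mu_e\le2\log R$.

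**CLAIM 2.1.** *The price of the short pairs separated in a regular step is at most*
$$50h\Big(\sum_{e\text{ charged}}\mu_ep_ex_e+2\beta\phi\log R\Big).$$

A pair may be charged in many steps. Looking back at the completed run, let $n_e$ be the size of $K$ in the last step in which $e$ is charged. We call a charge to $e$ *early* if $|S|>Rn_e$ in that step, and *late* otherwise.

**CLAIM 2.2.** *In each regular step, the sum of $\mu_ep_ex_e$ over the early charges is at most $4\beta\phi\log R$.*

**CLAIM 2.3.** *For each pair $e$, the sum of $\mu_e$ over its late charges is at most $8\log R$.*

In every step we have $p_ex_e\le\Lambda_e$. The three claims therefore bound the total price by
$$20\sum_e\Lambda_e+20\sum_j\beta_j\Phi_j+50h\log R\,\Big(8\sum_e\Lambda_e+6\sum_j\beta_j\Phi_j\Big).$$
Since $h\log R=\kappa(R)\ge2$, the theorem follows.

*Proof of Claim 2.1.* The price in question is $f(r)\le50h\,(G\,W(r)+G\,16^{-G}W)$. The term $G\,W(r)$ is covered by half of the charges to the pairs that meet $S$. For the other term we consider two cases.

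Suppose that $G<\frac12\log R$. Then $g(a)\le2G<\log R$, so $g(a)=\log(|K|/|B(a)|)$ and
$$|S|/|K|\ge4^{-G}>1/R .$$
Thus every pair of $E$ is charged. We have $G\,16^{-G}\le4^{-G}\le|S|/|K|\le G$, so the remaining charges cover $G\,16^{-G}W$.

Now suppose that $G\ge\frac12\log R$, so that $G\,16^{-G}\le R^{-2}\log R$. Let $A=B(a'+\delta)\setminus B(a)$. Every pair of $E$ has one end in $A$ and the other in $B(\frac12)$. The step is not light, so
$$W\le R\beta\cdot\delta\,|A|\,|B(\tfrac12)|\le2R^2\beta\cdot\delta\,|A|\,|B(\delta)| .$$
Since $2\delta\le a<a'\le\frac15$, the distance between a point of $A$ and a point of $B(\delta)\subseteq S$ lies between $\delta$ and $\frac12$. Hence $\delta\,|A|\,|B(\delta)|\le\phi$, and $G\,16^{-G}W\le2\beta\phi\log R$.

*Proof of Claim 2.2.* Fix the step, and let $E'$ be the set of pairs that receive an early charge in it. We first show that every point $u$ lies in at most $|S|/R$ pairs of $E'$. Over the whole run, the sets $K$ that contain $u$ form a decreasing chain. Each pair $e\in E'$ containing $u$ lies in a member of this chain of size $n_e<|S|/R$. So all of these pairs lie in the first member of size less than $|S|/R$.

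Let $N$ be the set of ends of the pairs in $E'$. By the triangle inequality,
$$x_{uu'}\le\frac1{|S|}\sum_{s\in S}(x_{us}+x_{u's}).$$
Summing over $E'$ and using the degree bound gives
$$\sum_{e\in E'}x_e\le\frac1R\sum_{u\in N}\sum_{s\in S}x_{us}.$$
We have $N\subseteq B(\frac14)$ and $S\subseteq B(\frac15)$, so each distance $x_{us}$ on the right is less than $\frac12$. Each pair appears at most twice, so the right side is at most $2\phi/R$. The claim follows from $\mu_ep_e\le2R\beta\log R$.

*Proof of Claim 2.3.* Consider a step in which $e$ is charged, other than the last one. The pair is not separated in this step, so it lies in a set $K'\in\{S,K\setminus S\}$. We claim that
$$\mu_e\le2\log(|K|/|K'|). \tag{2.1}$$
If $K'=S$, this holds because $S\subseteq B(a')$ and hence $G\le\log(|K|/|S|)$. If $K'=K\setminus S$, it holds because $y\le\log\frac1{1-y}$ for $0\le y<1$.

If this charge is late, then $|K'|\le R^2n_e$. Indeed, either $K'=S$ and $|S|\le Rn_e$, or $|K'|\le|K|\le R|S|\le R^2n_e$.

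So between the first late charge to $e$ and the last charge to $e$, the size of the set containing $e$ stays between $n_e$ and $R^2n_e$. By (2.1), the multipliers of the charges strictly between these two sum to at most $2\log R^2$. The two charges themselves contribute at most $2\log R$ each. ■

## 3 Constrained Hierarchical Clustering

Let $0=\tau_0<\tau_1<\dots<\tau_k$ consist of $0$ and the distinct finite values among the $D_e$, $L_e$ and $U_e$. We may assume that $k\ge1$. The variable $x^t_e$ indicates that the pair $e$ is separated at level $t$. We take it to be constant for $t$ in each interval $(\tau_{i-1},\tau_i]$, and zero for $t>\tau_k$, so there are $k$ variables for each pair. Let
$$c^t_e=\begin{cases}x^t_e&\text{if }D_e<t,\\ 1-x^t_e&\text{if }D_e\ge t.\end{cases}$$
We use the following linear program, whose constraints are imposed for $t,t'\in\{\tau_1,\dots,\tau_k\}$.

$$\begin{array}{llll}
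&\min&\displaystyle\sum_e\int_0^\infty c^t_e\,dt\\
&\text{s.t.}&x^t_{uv}\le x^t_{uw}+x^t_{wv}&\text{for all distinct }u,v,w\\
(LP)&&x^{t}_e\le x^{t'}_e&\text{for }t>t'\\
&&x^t_e=1&\text{for }t\le L_e\\
&&x^t_e=0&\text{for }t>U_e\\
&&0\le x^t_e\le1
\end{array}$$

For $M$-level instances this is the relaxation of [2, 18], with identical levels merged. Given a feasible ultrametric $\lambda$, averaging the indicator of $\lambda_e\ge t$ over each interval gives a feasible solution of value at most the cost of $\lambda$. Hence the optimal value, which we also denote by $LP$, is at most $OPT$.

Fix an optimal solution $x$. Let $LP_e=\int_0^\infty c^t_e\,dt$ and $c^t=\sum_ec^t_e$, and write $y_+=\max\{y,0\}$. Since $x^t_e$ is nonincreasing in $t$, we have for all $t>0$
$$(t-D_e)_+\,x^t_e\le LP_e,\qquad\sum_e\min\{x^t_e,1-x^t_e\}\le c^t. \tag{3.1}$$

If we first separate $e$ at level $t$, it stays separated at all lower levels. The price of this decision is therefore $(t-D_e)_+$. The algorithm, Constrained-HC, is given in Figure 2.

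```
Constrained-HC(V, D, L, U)
  Let x be an optimal solution to (LP).
  Let R be the largest of 4 and the ratios τ_i/(τ_i − τ_{i-1}).
  Let t_1 > ... > t_k be the levels τ_k > ... > τ_1.
  Run Nested-Cut with pseudometrics x^{t_j} and prices (t_j − D_e)_+.
  Set λ_e = t_j if P_j is the first partition that separates e,
      and λ_e = 0 if no partition separates e.
  Return λ.
```

Figure 2: The algorithm for exact constraints.

**THEOREM 3.1.** *Constrained-HC returns in polynomial time a feasible ultrametric of cost $O(\kappa(R))\cdot LP$. In particular, it is a deterministic $O(\log M\log\log M)$-approximation algorithm for constrained $M$-level hierarchical clustering.*

*Proof.* The partitions are nested, so $\lambda$ is an ultrametric. If $\lambda_e=t_j$, then $x_e^{t_j}>0$, and hence $\lambda_e\le U_e$. If $L_e=t_j$, then $x^{t_j}_e=1$, so $P_j$ separates $e$ and $\lambda_e\ge L_e$. Thus $\lambda$ is feasible.

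At each level $t\in(\lambda_e,D_e]$, the pair $e$ lies in a cluster of diameter at most $\frac12$ in $x^t$, so $c^t_e\ge\frac12$. This gives $\sum_e(D_e-\lambda_e)_+\le2LP$.

The rest of the cost, $\sum_e(\lambda_e-D_e)_+$, is the total price paid by Nested-Cut. For $t_j=\tau_i$, let $\beta_j=\tau_i-\tau_{i-1}$. Then $(t_j-D_e)_+\le R\beta_j$, as Theorem 2.1 requires. By (3.1), we have $\sum_e\Lambda_e\le LP$ and $\sum_j\beta_j\Phi_j\le\sum_j\beta_jc^{t_j}=LP$. So the total price is at most $820\,\kappa(R)\,LP$.

For an $M$-level instance, $R\le\max\{4,M\}$, and $\lambda$ takes values in $\{0,\dots,M\}$. ■

Note that the ratio is constant for any number of levels if consecutive input values differ by at least a fixed factor greater than 1.

The same argument applies when mistakes have different weights. Suppose that in an $M$-level instance, placing the pair $e$ wrongly at level $\ell\in\{1,\dots,M\}$ costs $w^\ell_e$.

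**COROLLARY 3.1.** *If $1\le w^\ell_e\le w_{\max}$ for all $e,\ell$, then weighted constrained $M$-level hierarchical clustering has a deterministic $O(\kappa(4Mw_{\max}))$-approximation algorithm that runs in time polynomial in the input size and $M$. In particular, for every integer $p\ge1$, the $\ell_p$ version can be approximated within $O(\kappa(4M^{p+1}))^{1/p}$.*

*Proof.* Use all levels $1,\dots,M$ in (LP), with objective $\sum_{e,\ell}w^\ell_ec^\ell_e$. The price of first separating $e$ at level $\ell$ is $\sum_{D_e<\ell'\le\ell}w_e^{\ell'}$. Take $\beta_j=1$ and $R=4Mw_{\max}$. By monotonicity of $x$, the value $\Lambda_e$ is at most the contribution of $e$ to the objective. Since all weights are at least 1, $\sum_j\Phi_j$ is at most the objective. The rest of the proof of Theorem 3.1 is unchanged.

For the $\ell_p$ norm, take $w^\ell_e=\big||\ell-D_e|^p-|\ell-1-D_e|^p\big|$, which lies in $[1,M^p]$. The weighted cost is then $\sum_e|\lambda_e-D_e|^p$. ■

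## 4 Constraints with Slack

Let $0<\varepsilon\le1$. We call an ultrametric $\lambda$ *$\varepsilon$-feasible* if
$$L_e/(1+\varepsilon)\le\lambda_e\le(1+\varepsilon)U_e\qquad\text{for all }e.$$
We will show that any ultrametric $H$ can be made $\varepsilon$-feasible at a small additional cost.

Rounding all distances to powers of $1+\varepsilon$ does not work, since the rounding error may be far larger than $OPT$. Instead, we run Nested-Cut only at a geometric sequence of levels, and copy $H$ in between. The partitions enforce the constraints, while $H$ supplies the precise distances. A cluster of one of the partitions need not be a cluster of $H$, so we let each cluster follow a single pivot. The algorithm, Repair, is given in Figure 3.

```
Repair(V, D, L, U, H, ε)
  Let x be an optimal solution to (LP).  Let η = ε/3 and R = 1 + 1/η.
  Let s_1 = (1+η)τ_k and s_{j+1} = s_j/(1+η).
      Let m be the first index with s_m ≤ τ_1.
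  For j = 1 to m, pick t_j in (s_{j+1}, s_j] minimizing c^t.
  Run Nested-Cut with pseudometrics x^{t_j} and prices (t_j − D_e)_+.
  For each j and each cluster A of P_j, pick a pivot in A uniformly
      at random, and denote it by r_j(u) for all u in A.
  If u, v are first separated by P_{j+1}, set λ_uv to the median of
      t_{j+1},  H(r_{j+1}(u), r_{j+1}(v)),  t_j.
  If u, v are never separated, set λ_uv = 0.
  Return λ.
```

Figure 3: The algorithm for constraints with slack. Since $t_1>\tau_k$, we have $P_1=\{V\}$.

**THEOREM 4.1.** *Given any ultrametric $H$, Repair returns an $\varepsilon$-feasible ultrametric of expected cost at most*
$$\mathrm{cost}(H)+O\big(\kappa(1+3/\varepsilon)\big)\cdot LP .$$
*The pivots can be chosen deterministically with the same bound, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Consider a level $t\in(t_{j+1},t_j]$. By construction, $\lambda_{uv}<t$ if and only if $u$ and $v$ lie in the same cluster of $P_j$ and $H(r_{j+1}(u),r_{j+1}(v))<t$. This is an equivalence relation. For $t\le t_m$ the relation $\lambda_{uv}<t$ gives the partition $P_m$, and for $t>t_1$ it gives $\{V\}$. Hence $\lambda$ is an ultrametric.

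Suppose that $e$ is first separated by $P_{j+1}$, so that $\lambda_e\in[t_{j+1},t_j]$. Then $x_e^{t_{j+1}}>0$, which gives $U_e\ge t_{j+1}$. Also $x^{t_j}_e\le\frac12$, which gives $L_e<t_j$. Since $t_j/t_{j+1}\le(1+\eta)^2\le1+\varepsilon$, both bounds hold within a factor $1+\varepsilon$. If $e$ is never separated, then $x_e^{t_m}\le\frac12$ and $t_m\le\tau_1$, so $L_e=0=\lambda_e$. Thus $\lambda$ is $\varepsilon$-feasible.

Let $\beta_j=s_j-s_{j+1}=s_j/R$. The prices are at most $t_j\le R\beta_j$. By the choice of $t_j$, we have $\sum_j\beta_jc^{t_j}\le LP$. By (3.1) and Theorem 2.1, the total price is at most $820\,\kappa(R)\,LP$.

We say that $\lambda$ *errs* on $e$ at level $t$ if exactly one of $\lambda_e$ and $D_e$ is less than $t$. The cost of $\lambda$ is the integral over $t$ of the number of errors. There are no errors above $t_1$. At a level $t\in(t_{j+1},t_j]$ there are three kinds of pairs.

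1. *Pairs separated by $P_j$.* Such a pair is an error only if $D_e<t$. Integrated over all levels, these errors are covered by the price paid when $e$ was first separated.
2. *Pairs inside a cluster of $P_{j+1}$.* Here $x^t_e\le x_e^{t_{j+1}}\le\frac12$. An error means that $D_e\ge t$, and then $c^t_e\ge\frac12$.
3. *Pairs between two different clusters $A,A'$ of $P_{j+1}$ that lie in one cluster of $P_j$.*

At levels $t\le t_m$ only the first two kinds occur, with $P_m$ in both roles. The same bounds hold there because $x^t=x^{t_m}$.

**CLAIM 4.1.** *The expected number of errors between $A$ and $A'$ at level $t$ is at most the number of errors of $H$ between $A$ and $A'$ at that level, plus $8\sum_{u\in A,v\in A'}c^t_{uv}$.*

Integrating over $t$, we find that the expected cost is at most $\mathrm{cost}(H)+8LP+820\,\kappa(R)\,LP$.

There are $m=O(1+\varepsilon^{-1}\log(\tau_k/\tau_1))$ partitions. Each value $\lambda_{uv}$ depends on at most two pivots. We can therefore fix the pivots one at a time, in polynomial time, without increasing the conditional expectation of the cost.

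*Proof of Claim 4.1.* Let $\sigma_{uv}$ be the indicator of $D_{uv}\ge t$, so that $c^t_{uv}=|x^t_{uv}-\sigma_{uv}|$. Let $r\in A$ and $r'\in A'$ be the pivots. If $\lambda$ errs on $\{u,v\}$, where $u\in A$ and $v\in A'$, then $\sigma_{uv}\ne\sigma_{rv}$, or $\sigma_{rv}\ne\sigma_{rr'}$, or $H$ errs on $\{r,r'\}$.

The pair $\{r,r'\}$ is uniformly distributed over $A\times A'$. So the probabilities of the last event, summed over $u$ and $v$, give the number of errors of $H$.

If $\sigma_{uv}\ne\sigma_{rv}$, then
$$c^t_{uv}+c^t_{rv}\ge1-|x^t_{uv}-x^t_{rv}|\ge1-x^t_{ur}\ge\tfrac12 .$$
So the first event has probability at most $2\,\mathbb E[c^t_{uv}+c^t_{rv}]$. Summed over $u$ and $v$, this is $4\sum_{u,v}c^t_{uv}$. In the same way, the second event has probability at most $2\,\mathbb E[c^t_{rv}+c^t_{rr'}]$, which sums to the same amount. ■

The main theorem of [11] gives a deterministic polynomial-time algorithm that, for positive distances $D$, finds an ultrametric whose $\ell_1$ distance from $D$ is within a constant factor of the unconstrained minimum. To allow zero distances, add 1 to all distances, raise any output value below 1 to 1, and subtract 1 again. The unconstrained minimum is at most $OPT$, so using this ultrametric as $H$ gives the following.

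**COROLLARY 4.1.** *For $0<\varepsilon\le\frac14$ and arbitrary rational input, an $\varepsilon$-feasible ultrametric of cost $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)\cdot OPT$ can be found deterministically, in time polynomial in the input size and $1/\varepsilon$.*

## 5 Lower Bounds

Without constraints, every pair has the same weight at a given level. We now show how upper bounds remove this uniformity. Must-link constraints at the top level turn groups of points into the vertices of a graph, and the other levels give weight $M$ to its edges.

Let $\Gamma$ be a simple graph without isolated vertices, and let $M\ge2$. The instance $I(\Gamma,M)$ has a point $(a,f)$ for each vertex $a$ and each edge $f$ incident to $a$. Two points with the same edge are *partners*, and two points with the same vertex are *siblings*. We set

- $D_e=0$ for partners;
- $D_e=U_e=M-1$ for siblings;
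- $D_e=M$ for all other pairs.

All remaining bounds are trivial, that is, $L_e=0$ and $U_e=M$. At any level at which siblings are together, a clustering of the points is a partition of the vertices of $\Gamma$.

The use of expanders in the next proof follows the gap examples for multicut [14] and for correlation clustering with two weights [15].

**THEOREM 5.1.** *For every sufficiently large $M$ there is an $M$-level instance, with no nontrivial lower bounds, in which every $\frac1{3M}$-feasible ultrametric has cost $\Omega(\log M)\cdot LP$. The same instance has an unconstrained solution of cost $O(LP)$.*

*Proof.* There is a constant $\gamma>0$ such that, for every sufficiently large even $N$, some 3-regular graph $\Gamma$ on $N$ vertices has at least $\gamma|S|$ edges leaving each set $S$ of at most $N/2$ vertices [5]. Take $N=2M^2$ and the instance $I(\Gamma,M)$.

Let $q=\lfloor\frac12\log M\rfloor$ and $\rho(a,b)=\min\{1,\mathrm{dist}_\Gamma(a,b)/q\}$. For $t\in(M-1,M]$, let the distance between $(a,f)$ and $(b,f')$ be $\rho(a,b)$. For $t\le M-1$, let it be $1/q$ for partners and 1 for all other pairs. The partners form a matching, so this is a feasible solution to (LP). The partners contribute $\frac{3N}2\cdot\frac Mq$, and the siblings contribute nothing. Any other pair contributes at most 1, and only if its vertices are at distance less than $q$. Each vertex has at most $3\cdot2^q\le3\sqrt M$ vertices that close. Hence
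$$LP\le\frac{3NM}{2q}+27N\sqrt M=O\Big(\frac{NM}{\log M}\Big).$$

Now let $\lambda$ be $\frac1{3M}$-feasible. Siblings are together at all levels $t\in(M-\frac12,M]$, so each of these levels gives a partition of the vertices.

Suppose that each of these partitions has a part with more than $N/2$ vertices. Then $\Omega(N^2)$ pairs with $D_e=M$ are together at each such level, and the cost is $\Omega(N^2)$. Otherwise, one of the partitions cuts at least $\gamma N/2$ edges. The corresponding partners have $\lambda_e\ge M-\frac12$, and the cost is $\Omega(NM)$. In both cases the cost is $\Omega(NM)=\Omega(\log M)\cdot LP$.

Finally, setting $\lambda_e=0$ for partners and $\lambda_e=M$ for all other pairs gives an unconstrained solution of cost $3N$. On the other hand, consider the two ends of an edge, with partner points $u,v$, and a sibling $u'$ of $u$. At the top level, any LP solution has $x_{uu'}=0$ and hence $x_{u'v}=x_{uv}$, so $c_{uv}+c_{u'v}=1$. We can choose $u'$ so that these pairs are distinct for different edges, since $u'$ and $v$ determine the edge. Thus $LP\ge3N/2$. ■

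Feasible ultrametrics are $\frac1{3M}$-feasible, so (LP) has integrality gap $\Omega(\log M)$. Taking $M=\lfloor1/(3\varepsilon)\rfloor$ shows that the factor multiplying $LP$ in Theorem 4.1 must be $\Omega(\log\frac1\varepsilon)$.

The same construction gives hardness of approximation. In *multicut*, we are given a graph and pairs of distinct terminals, and we must delete as few edges as possible so that each pair is disconnected. The reduction below is in the spirit of the equivalence between multicut and weighted correlation clustering [8, 12].

**THEOREM 5.2.** *An $\alpha$-approximation algorithm for constrained $M$-level hierarchical clustering on $n$ points, with $M=n^2$, gives a $2\alpha$-approximation algorithm for multicut.*

*Proof.* Let $\Gamma$ be the multicut graph. We may assume that it has no isolated vertices and that its optimum $z$ is at least 1. Take $I(\Gamma,M)$ with $M=n^2$. For each terminal pair $a,b$, set $L_e=M$ for one pair $e$ consisting of a point of $a$ and a point of $b$.

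Given a multicut of size $z$, use the components of the remaining graph as the clusters at level $M$. At all lower levels, keep only the partners of the undeleted edges together. This clustering is feasible. It has at most $n^2$ errors at level $M$ and $z$ errors at each lower level, so $OPT\le Mz+n^2\le2Mz$.

Conversely, the clusters at level $M$ of any feasible ultrametric form a partition of the vertices that separates all terminal pairs. Each edge cut by this partition gives a pair of partners with error $M$. So a solution of cost at most $\alpha\cdot OPT$ gives a multicut of size at most $2\alpha z$. ■

Chawla, Krauthgamer, Kumar, Rabani and Sivakumar [9] proved that, under the Unique Games Conjecture, multicut is NP-hard to approximate within any constant factor. Edge weights can be removed by the usual scaling and replacement by parallel paths; see [10].

**COROLLARY 5.1.** *Under the Unique Games Conjecture, constrained hierarchical clustering with $M=n^2$ levels is NP-hard to approximate within any constant factor. Unconditionally, a polynomial-time $o(\log M)$-approximation algorithm would give a polynomial-time $o(\log N)$-approximation algorithm for multicut on $N$ vertices.*
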